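\documentclass[twocolumn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof that Nearest Neighbors Speed up Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Kernel Density Estimate (KDE) is the average of the kernel values between a query and the points of a dataset. The DEANN algorithm of Karppa, Aum\"uller, and Pagh adds up the terms belonging to $k$ Approximate Nearest Neighbors (ANN) and samples the others. Its output is unbiased, and if the neighbors account for all but a $\delta$-fraction of a KDE value of at least $\tau$, then $O(\delta/(\varepsilon^2\tau))$ samples give relative error $\varepsilon$ with constant probability. We prove both facts by one second-moment calculation, with no auxiliary lemma and no Chernoff bound. The calculation also covers randomized ANN algorithms that miss true neighbors, and sampling without repetition. An example shows that the resulting failure probability is attained up to a constant factor.
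\end{abstract}

\section{Introduction}

\emph{Kernel density estimation} measures how densely a dataset $X\subseteq\mathbb R^d$ of $n$ points populates the surroundings of a query $y\in\mathbb R^d$. Given a \emph{kernel} $K_h\colon\mathbb R^d\times\mathbb R^d\to[0,1]$ with bandwidth $h$, the quantity of interest is
\[
  \mu=\mathrm{KDE}_X(y)=\frac1n\sum_{x\in X}K_h(x,y)\,.
\]
Evaluating the sum takes $n$ kernel evaluations. If $\mu\ge\tau$, Random Sampling (RS) achieves relative error $\varepsilon$ with constant probability using $O(1/(\varepsilon^2\tau))$ of them.

RS performs worst when a few points near $y$ carry most of the sum. The DEANN algorithm of \citet{KAP} therefore looks for these points with a black box ANN subroutine, and samples only among the points that were not returned. The main guarantee of that paper consists of its Corollary~4 and Lemma~7. The estimate is unbiased for every ANN subroutine, and if the $k$ nearest neighbors are found and carry a $(1-\delta)$-fraction of the sum, the number of samples drops to $O(\delta/(\varepsilon^2\tau))$.

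\subsection{Our contribution}

In this note:
\begin{enumerate}[label=(\roman*),noitemsep]
\item We prove the guarantee of DEANN in a few lines, using only Chebyshev's inequality (Theorem~\ref{thm:main} and Corollary~\ref{cor:dominates}).
\item We obtain it in a more general form, in which the ANN subroutine may be random and inexact, and the sample may be drawn with or without repetition.
\item We give a short proof of the accompanying result on power-law distances, correcting one of its thresholds (Lemma~\ref{lem:power}).
\end{enumerate}

The original analysis has four steps. A decomposition lemma gives unbiasedness. A Chernoff bound gives a relative error guarantee for RS. This guarantee is applied to the far points with new parameters $\varepsilon'=\varepsilon/\delta$ and $\tau'=\delta\tau$. Finally, the error on the far points is converted to an error on the whole sum. The third step needs a repair when $\delta<\varepsilon$, because the form of the Chernoff bound that is used fails for large $\varepsilon'$ (see Section~\ref{sect:limits}).

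We never ask for a relative approximation of the far part. The error of DEANN is the deviation of an average of $[0,1]$-valued variables from its mean, and this mean is the mass that the ANN subroutine missed. The variance of such a variable is at most its mean, which is where the factor $\delta$ comes from. All four steps are replaced by this observation.

\textbf{Limitations.} The tools are standard, and we claim only a shorter argument and a more general statement. The number of samples still depends on $\delta$ and $\tau$, which the algorithm does not know. We do not address the running time of the ANN subroutine, the experiments of \citet{KAP}, or the known lower bound for RS that they recall in an appendix.

\subsection{Related work}

\textbf{Kernel density estimation.}
Bounding the second moment of a random kernel value by its mean is folklore, and appears in \citet[Proposition~2.2]{CS}. Together with Chebyshev's inequality, it is the case $k=0$ of our proof, and it is the closest precedent for the argument. The only earlier proof of the $\delta$-dependent bound that we know is that of \citet[Appendices~C and~E]{KAP}. Substituting the folklore bound into their proof would remove the Chernoff bound and leave the other three steps in place.

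\textbf{Exact large terms and sampled small terms.}
In survey sampling, this design is a stratified sample with one fully enumerated stratum, and its mean and variance are classical \citep[Chapter~5]{Cochran}. For partition functions, \citet{RV} combined sampling with similarity search. \citet[Theorem~3.4]{MLE} proved that, with the $k$ largest terms and $m$ samples, the estimator is unbiased, and that $km$ of order $n\varepsilon^{-2}\log(1/p)$ suffices for failure probability $p$. Their proof uses exponential tail bounds, and their guarantee depends on $n$ rather than on $\delta$ and $\tau$. \citet{ZSPA} recently unified estimators based on an exact search oracle through priority sampling.

\section{Preliminaries}

Fix $X$, $y$, and $K_h$, and write $w(x)=K_h(x,y)\in[0,1]$. Let $x'_0,\ldots,x'_{n-1}$ list the points of $X$ by increasing distance from $y$, with ties broken in a fixed way. Throughout, $0\le k<n$, $m\ge1$, and $\tau>0$.

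\begin{definition}[\citealp{KAP}]
The pair $(k,\delta)$ \emph{dominates} $\mu$ if $\frac1n\sum_{i=0}^{k-1}w(x'_i)=(1-\delta)\mu$.
\end{definition}

An estimate $Z$ has \emph{relative error} at most $\varepsilon$ if $|Z-\mu|\le\varepsilon\mu$. It is a \emph{$(1+\varepsilon)$-approximation} if $\mu/(1+\varepsilon)\le Z\le(1+\varepsilon)\mu$. Relative error at most $\varepsilon/(1+\varepsilon)$ implies a $(1+\varepsilon)$-approximation.

\section{Algorithm and theoretical analysis}

\subsection{Algorithmic approach}

On query $y$, DEANN proceeds as follows.
\begin{enumerate}[noitemsep]
\item Obtain a set $X_1\subseteq X$ of $k$ points from the ANN subroutine, and let $X_2=X\setminus X_1$.
\item Draw a uniform sample $s_1,\ldots,s_m$ from $X_2$.
\item Return
\[
  Z=\frac1n\sum_{x\in X_1}w(x)+\frac{n-k}{nm}\sum_{j=1}^m w(s_j)\,.
\]
\end{enumerate}
The set $X_1$ may have any distribution. Given $X_1$, the sample is drawn either with repetition or, for $m\le n-k$, without. We call
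\[
  R=\frac1n\sum_{x\in X_2}w(x)
\]
the \emph{missed mass}. The first term of $Z$ equals $\mu-R$.

\subsection{How the missed mass controls the error}

\begin{theorem}
\label{thm:main}
For every ANN subroutine, $\E[Z]=\mu$. If $\mu\ge\tau$ and $\E[R]\le\delta\mu$, then for every $\varepsilon>0$,
\[
  \Pr\bigl[\,|Z-\mu|>\varepsilon\mu\,\bigr]\le\frac{\delta}{m\varepsilon^2\tau}\,.
\]
\end{theorem}

\begin{proof}
Condition on $X_1$. Each $W_j=\frac{n-k}{n}\,w(s_j)$ lies in $[0,1]$ and has mean $R$, and
\[
  Z-\mu=\frac1m\sum_{j=1}^m(W_j-R)\,.
\]
Hence $\E[Z]=\mu$ and, for independent samples,
\begin{equation}
\label{eq:main}
  \E[(Z-\mu)^2]=\frac{\Var[W_1]}{m}\le\frac{\E[W_1^2]}{m}\le\frac Rm\,.
\end{equation}
Averaging over $X_1$ gives $\E[Z]=\mu$ and $\Var[Z]\le\delta\mu/m$. By Chebyshev's inequality, the failure probability is at most $\delta/(m\varepsilon^2\mu)\le\delta/(m\varepsilon^2\tau)$.

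Without repetition, the equality in~\eqref{eq:main} becomes ``$\le$'', because the $W_j$ have a common covariance $\gamma\le0$ when $m\ge2$. Indeed, if the sample is continued until $X_2$ is exhausted, then $\sum_{j=1}^{n-k}W_j$ is constant, so its covariance with $W_1$ is $0=\Var[W_1]+(n-k-1)\gamma$.
\end{proof}

The first assertion is Corollary~4 of \citet{KAP}, and its proof did not use that the kernel is bounded. The case $k=0$, $\delta=1$ is the guarantee for RS. Their Lemma~7, whose proof takes $X_1$ to be the exact nearest neighbors, follows with explicit constants.

\begin{corollary}
\label{cor:dominates}
Let $\varepsilon>0$ and $p\in(0,1)$. Suppose that $(k,\delta)$ dominates $\mu\ge\tau$ and that $X_1=\{x'_0,\ldots,x'_{k-1}\}$. With probability at least $1-p$, the estimate $Z$
\begin{enumerate}[label=(\alph*),noitemsep]
\item has relative error at most $\varepsilon$ if $m\ge\delta/(p\varepsilon^2\tau)$;
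\item is a $(1+\varepsilon)$-approximation if $m\ge(1+\varepsilon)^2\delta/(p\varepsilon^2\tau)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $R=\delta\mu$. Apply Theorem~\ref{thm:main} with $\varepsilon$ for~(a), and with $\varepsilon/(1+\varepsilon)$ for~(b).
\end{proof}

For instance, if $\varepsilon\le1$, then $\lceil12\delta/(\varepsilon^2\tau)\rceil$ samples give a $(1+\varepsilon)$-approximation with probability at least $2/3$.

\textbf{Inexact neighbors.}
Suppose that $(k,\delta)$ dominates $\mu$, but each of the $k$ nearest neighbors is returned only with probability at least $r$. The index of \citet{ACPV} gives a guarantee of this kind. By linearity of expectation, $\E[\mu-R]\ge r(1-\delta)\mu$. Thus Corollary~\ref{cor:dominates} holds with $1-r(1-\delta)$ in place of $\delta$ in the sample sizes, however the misses are correlated.

\textbf{A bound without $\tau$.}
If $X_1$ holds the $k\ge1$ largest kernel values, then $W_1$ is at most their average $n(\mu-R)/k$. The last step of~\eqref{eq:main} can then be replaced by
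\[
  \E[W_1^2]\le\frac nk(\mu-R)R\le\frac{n\mu^2}{4k}\,.
\]
The failure probability is at most $n/(4km\varepsilon^2)$, which recovers the bound of \citet{MLE} for constant $p$.

\subsection{Contribution of nearest neighbors under a power law}

To explain why $\delta$ can be small in practice, \citet[Lemma~5]{KAP} consider distances that follow a power law. Their result takes the following form.

\begin{lemma}
\label{lem:power}
Fix $\alpha,\beta>0$ and $\tau,\eta\in(0,1)$. Let $K_h(x,y)=\exp(-\|x-y\|_2^2/(2h^2))$, and suppose that $\|x'_{i-1}-y\|_2^2=\alpha(i/n)^\beta$ for $i=1,\ldots,n$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $h^2=(\alpha/2)n^{-\beta}$ and $k=k(n)\to\infty$, then $\frac1n\sum_{i<k}w(x'_i)$ is a $(1+o(1))$-approximation of $\mu$.
\item If $h^2\le(\alpha/2)n^{-\beta}/\ln(1/\tau)$, then $\mu\le\tau$.
\item If $h^2\ge\alpha/\bigl(2\beta\ln\frac1{1-\eta}\bigr)$, and $\beta\le1$ or $n\ge\beta(\beta+1)$, then $\mu\ge1-\eta$.
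\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

Part~(a) was originally stated for $k=\Theta(\log^{1/\beta}n)$, whereas here $k$ may grow arbitrarily slowly. The original proof of~(c) also takes $n$ large, and the threshold is printed there with the logarithm in the numerator. That version cannot hold: letting $\eta\to0$ would allow $h\to0$ and hence $\mu\to0$.

\subsection{How far the guarantee extends}
\label{sect:limits}

Two features of our bounds might look like the price of a short proof: the polynomial failure probability, and the factor $(1+\varepsilon)^2$ in Corollary~\ref{cor:dominates}(b). Both belong to the estimator itself.

\begin{lemma}
\label{lem:limits}
In the setting of Corollary~\ref{cor:dominates}:
\begin{enumerate}[label=(\alph*),noitemsep]
\item There are instances with $\varepsilon=1/2$ and arbitrarily large $c=m\varepsilon^2\tau/\delta$ on which the relative error exceeds $\varepsilon$ with probability more than $1/(8c)$.
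\item For every constant $C>0$, there are instances with $\varepsilon\to\infty$ on which $m=\lceil C\delta/(\varepsilon^2\tau)\rceil$ samples give a $(1+\varepsilon)$-approximation with probability $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

Theorem~\ref{thm:main} bounds the failure probability by $1/c$, so by~(a) no bound in terms of $c$ alone decays faster. In particular, the upper-tail estimate $\exp(-\varepsilon'^2m\tau'/3)=e^{-c/3}$ that arises in the original proof fails in general, although the constant-probability conclusion drawn from it is correct.

By~(b), the claim that $O(\delta/(\varepsilon^2\tau))$ samples give a $(1+\varepsilon)$-approximation must be read, as is customary, with $\varepsilon$ bounded. Corollary~\ref{cor:dominates} proves it on every bounded range of $\varepsilon$, and proves the relative error version for all $\varepsilon>0$.

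\appendix

\section{Proof of Lemma~\ref{lem:power}}
\label{app:power}

Part~(b) and the case $\beta>1$ of part~(c) follow the argument of \citet[Appendix~D]{KAP}.

\begin{proof}
Put $\lambda=\alpha/(2h^2)$. The kernel values are $\exp(-\lambda(i/n)^\beta)$ for $i=1,\ldots,n$.

(a) Here $\lambda=n^\beta$, so the values are $e^{-i^\beta}$, and the first is $1/e$. The ratio of the whole sum to the sum of its first $k$ terms therefore lies between $1$ and
\[
  1+e\sum_{i=k+1}^{\infty}e^{-i^\beta}\,.
\]
The series converges and does not depend on $n$, so this bound tends to $1$ as $k\to\infty$.

(b) Here $\lambda n^{-\beta}\ge\ln(1/\tau)$, so every value is at most~$\tau$.

(c) The hypothesis on $h$ says that $e^{-\lambda/\beta}\ge1-\eta$. If $\beta\le1$, every value is at least $e^{-\lambda}\ge e^{-\lambda/\beta}$. If $n\ge\beta(\beta+1)$, then
\[
  \frac1n\sum_{i=1}^n\Bigl(\frac in\Bigr)^{\beta}\le\int_0^1t^\beta\,dt+\frac1n\le\frac1\beta\,,
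\]
and convexity of the exponential gives $\mu\ge e^{-\lambda/\beta}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:limits}}
\label{app:limits}

\begin{proof}
We use the tophat kernel, which is $1$ within distance $h$ of $y$ and $0$ elsewhere. Call a point \emph{near} if its kernel value is $1$. Both examples work with or without repetition.

(a) Let $k\ge4$, and take $n=2k$ points of which $k+1$ are near. Then $\mu=(k+1)/(2k)$ and $\delta=1/(k+1)$. Choose $m=1$ and $\varepsilon=\tau=1/2$, so that $c=(k+1)/8$. With probability $1/k>1/(8c)$, the sample is the one near point of $X_2$. In that case $Z=1>\frac32\mu$.

(b) Let $L\ge3$, and take $n=L^4$ points of which $L$ are near. Choose $k=1$, $\tau=\mu=L^{-3}$, and $\varepsilon=L-2$, so that $\delta=1-1/L$. Each sample is near with probability $(L-1)/(n-1)\le\tau$. Some sample is therefore near with probability at most
\[
  m\tau\le\frac{C}{(L-2)^2}+\frac1{L^3}\,,
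\]
which tends to $0$ as $L\to\infty$. If no sample is near, then $Z=1/n$ and $\mu/Z=L>1+\varepsilon$.
\end{proof}

\end{document}
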